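\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\V{\mathcal{V}}
\def\M{\mathcal{M}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}

\title{On the Optimal Rate of Iterative Pre-conditioning\\ for Distributed Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the minimization of a convex aggregate cost by a server and several agents. In the iteratively pre-conditioned gradient-descent (IPG) method of Chakrabarti, Gupta and Chopra, the agents return a gradient and a Hessian-matrix product in each iteration, and the server never inverts or multiplies matrices. The known guarantee for IPG is local. It needs a non-singular Hessian at the solution, and good initial values of both the estimate and the pre-conditioner. We change only the server's updates and obtain global convergence at the rate $O(1/T^{16/5})$ for every convex cost with Lipschitz gradient and Hessian, in any dimension. The best dimension-free rate previously available with such iterations was, to our knowledge, $O(1/T^2)$. We also prove a lower bound for a class of methods that contains IPG, the momentum methods, Adam and BFGS. The two bounds agree up to a constant factor for all values of the problem parameters. When the Hessian is non-singular at the solution, we obtain an explicit superlinear rate from any initial estimate.
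\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider $m$ agents that communicate synchronously with one server. Agent $i$ holds a local cost $f^i:\R^d\to\R$, and the aggregate cost $f=\sum_{i=1}^m f^i$ is convex. The task is to approximate a point
\begin{align}
x^*\in\arg\min_{x\in\R^d}\sum_{i=1}^m f^i(x). \label{eqn:opt}
\end{align}
Chakrabarti, Gupta and Chopra~\cite{cgc21}, extending their work on quadratic costs~\cite{cgc20}, proposed the \emph{iteratively pre-conditioned gradient-descent} (IPG) method
\begin{align}
\begin{split}
x(t+1)&=x(t)-\delta K(t)\nabla f(x(t)),\\
K(t+1)&=K(t)-\alpha(t)\big((\nabla^2f(x(t))+\beta I)K(t)-I\big).
\end{split}\label{eqn:ipg}
\end{align}
Each agent computes a gradient and $d$ Hessian-vector products, all of which can be evaluated in parallel. The server forms linear combinations and one matrix-vector product, which takes $O(d^2)$ operations once the replies are summed.

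Let $L$ and $\gamma$ be Lipschitz constants of $\nabla f$ and $\nabla^2f$, and let $\mu$ be the smallest eigenvalue of $\nabla^2f(x^*)$. The main theorem of~\cite{cgc21} states that~\eqref{eqn:ipg} converges linearly if $\mu>0$. Its hypotheses force $\norm{x(0)-x^*}<\mu/\gamma$ and $\norm{K(0)-(\nabla^2f(x^*)+\beta I)^{-1}}<1/(2L)$, and its contraction factor is at least $1-2\mu/\norm{\nabla^2f(x^*)}$. A second theorem gives superlinear convergence for strongly convex costs, with no rate stated. The later analysis of IPG as a nonlinear observer~\cite{cc24} is also local.

Other methods have global guarantees. Nesterov's method~\cite{nes83} has error $O(1/T^2)$ after $T$ iterations, and a fixed number of Hessian-vector products per iteration cannot improve this order for linear-span methods~\cite{tup26}. Second-order methods attain $O(1/T^3)$~\cite{nes08,doi26} and the optimal $O(1/T^{7/2})$~\cite{ms13,kg22,chjjs22,ass19}, but they solve a $d\times d$ linear system or a harder subproblem in every iteration. So does the distributed Newton method with compressed Hessians of~\cite{bktr26}, whose rate is $O(1/T^2)$. With about $d^2$ operations per iteration, the known improvements on Nesterov's method depend on the dimension. To reach error $\epsilon$, an accelerated quasi-Newton method needs $\tilde O(\min\{\epsilon^{-1/2},d^{1/5}\epsilon^{-2/5}\})$ gradients~\cite{jm23}; see also~\cite{mp26}. Zhang, Chen, Liu and Zhang~\cite{zclz26} need $\tilde O(d+d^{1/7}\epsilon^{-2/7})$ iterations when the Hessian is renewed once every $d$ iterations, and show that this is nearly optimal for such \emph{lazy} methods. These methods ask less of the agents than IPG does, but for large $d$ their bounds do not improve on $\epsilon^{-1/2}$.

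We determine what the iterations of IPG can achieve when the dimension is unrestricted. The answer is $\Theta(\epsilon^{-5/16})$ iterations, strictly between the second-order complexity $\epsilon^{-2/7}$ and the first-order complexity $\epsilon^{-1/2}$.

\subsection{Summary of our contributions}

Let $\norm{x(0)-x^*}\le R$, and define
\begin{align}
\E(T)=\min\left\{\frac{LR^2}{T^2},\ \frac{LR^2}{T^4}+\frac{L^{1/5}\gamma^{4/5}R^{14/5}}{T^{16/5}}\right\}. \label{eqn:rate}
\end{align}
\begin{itemize}
\item We give an accelerated IPG method with error $O(\E(T))$ after $T$ iterations (Theorem~\ref{thm:conv}). The initial estimate is arbitrary, no initial pre-conditioner is needed, and the Hessian may be singular. The bound contains no logarithm and does not depend on $d$.
\item If $\mu>0$ as in~\cite{cgc21}, the distance to $x^*$ decays like $\exp(-c(t-t_0)^2/\sqrt{L/\mu})$ from any initial estimate, with an explicit bound on $t_0$ (Theorem~\ref{thm:super}).
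\item Every method built from the operations in Section~\ref{sub:steps} has worst-case error $\Omega(\E(T))$ (Theorem~\ref{thm:lower}).
\end{itemize}

The closest work in technique is~\cite{zclz26}, and we use two of its ideas. The first is to control curvature through a weighted sum of function values along a ray. Steps~1 and~2 of Appendix~\ref{prf:halve} adapt Lemmas~4.5 and~4.6 of that paper. The second is a hard instance made of cubed norms of blocks of differences. Their method solves linear systems exactly, and their lower bound does not apply when the Hessian is available in every iteration, as it is here. For the upper bound, we balance the cost of building a pre-conditioner against the cost of using it. We also refresh the gradients along the ray at different frequencies, in the spirit of gradient sliding and multi-timescale methods~\cite{lo16,zj25}, which avoids line searches and logarithmic losses. For the lower bound, we insert stiff quadratic segments into the chain to delay the pre-conditioner. The remaining ingredients are credited where they appear.

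\section{Proposed algorithm: Accelerated IPG (AIPG)}
\label{sec:algo}

AIPG solves a sequence of $\lambda$-strongly convex proximal problems. A pre-conditioner close to $(\nabla^2f(x)+\beta I)^{-1}$ can be built in $O(\sqrt{L/\beta})$ iterations. If $\beta$ is large enough to absorb the variation of the Hessian, this pre-conditioner halves the error of a proximal problem in $O(\sqrt{\beta/\lambda})$ further iterations. The exponent $16/5$ results from optimizing both $\beta$ and $\lambda$.

\textbf{Initialization:} The server is given $x(0)$, the constants $L,\gamma,R$, and a tolerance $\epsilon$. Initially it stores the vector $x(0)$ and the identity matrix $I$.

\subsection{Steps in each iteration $t$}
\label{sub:steps}

Fix an integer $\nu\ge1$. We call a method \emph{IPG-type} if its iterations have the following form.
\begin{itemize}
\item \emph{Step 1:} The server broadcasts a stored vector $x$ and a stored matrix $K$.
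\item \emph{Step 2:} Agent $i$ evaluates $\nabla f^i(x)$ and $\nabla^2f^i(x)K$.
\item \emph{Step 3:} The server sums the replies, and stores $\nabla f(x)$ and $\nabla^2f(x)K$.
\item \emph{Step 4:} The server computes and stores at most $\nu$ products of a stored matrix with a stored vector.
\end{itemize}
At any time the server may also store linear combinations, transposes, outer products $uv^\top$ and entrywise rescalings of stored objects, with arbitrary scalar coefficients. Its estimate $x(t)$ after $t$ iterations is a stored vector. The agents of~\cite{cgc21} add $(\beta K-I)/m$ to their matrix reply, a term known to the server, so Steps 1--3 are equivalent to theirs.

AIPG uses $\nu=1$ and otherwise only linear combinations. It keeps $O(1)$ matrices, so an iteration has the same order of cost as in~\eqref{eqn:ipg}. The server's updates consist of four nested routines.

\paragraph{Pre-conditioner.} We add Chebyshev momentum~\cite{gv61} to the update of $K$ in~\eqref{eqn:ipg}. Let $S$ be symmetric with spectrum in $[a,b]$, where $0<a<b$. Let $C_k$ be the Chebyshev polynomial of the first kind of degree $k$, and put $\alpha=2/(a+b)$, $w=(b+a)/(b-a)$, $c_k=C_k(w)$ and $\omega_k=2wc_k/c_{k+1}$. Starting from $K_0=0$ and $K_1=\alpha I$, let
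\begin{align}
K_{k+1}=\omega_k\big(K_k-\alpha(SK_k-I)\big)+(1-\omega_k)K_{k-1}. \label{eqn:cheb}
\end{align}
When $S$ is $\nabla^2f(x)$ plus a multiple of $I$, each step takes one iteration.

\paragraph{The routine $\mathrm{Halve}(F,x,\delta)$.} We say that $F$ has \emph{modulus} $\lambda\in(0,L]$ if $F-f$ is a quadratic with Hessian $\lambda I$, known to the server. The input $\delta>0$ is a bound on $F(x)-\min F$. Put
\[
\beta=\max\{\sqrt{L\lambda},(\gamma^2\delta)^{1/3}\},\qquad D=5\sqrt{\beta/\lambda},
\]
and let $n=2^J$ be the least power of two with $n\ge2^{31}D$.
\begin{itemize}
\item[(a)] Run~\eqref{eqn:cheb} with $S=\nabla^2F(x)+\beta I$ and $[a,b]=[\beta,\beta+2L]$ up to $k=\lceil\sqrt{b/a}\rceil$. Set $K=\frac23K_k$.
\item[(b)] Set $v_0=\sigma_0=0$. For $k=0,\dots,5n-1$, first refresh
\[
g^j=\nabla F\Big(x+\frac{\sigma_k+2^jv_k}{2^{-j}n+k+2^j}\Big)\quad\text{for each }j\in\{0,\dots,J\}\text{ such that }2^j\text{ divides }k,
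\]
keeping the other $g^j$ unchanged. Then set
\begin{align}
v_{k+1}=v_k-\frac{D^2}{n}K\sum_{j=0}^J2^{-16j}g^j,\qquad\sigma_{k+1}=\sigma_k+v_{k+1}. \label{eqn:v}
\end{align}
\end{itemize}
The output is $x+\sigma_{5n}/(6n)$. A \emph{halving on $F$} replaces a pair $(x,\delta)$ by $(\mathrm{Halve}(F,x,\delta),\delta/2)$.

\paragraph{The routine $\mathrm{Prox}(y,\lambda)$.} Here $\lambda=2^{-q}L$ for an integer $q\ge0$. If $\nabla f(y)=0$, return $y$. Otherwise start from $x=y$ and $\delta=\norm{\nabla f(y)}^2/(2L)$.
\begin{itemize}
\item[(a)] For $i=0,\dots,q$, put $\lambda_i=2^{-i}L$ and perform $13$ halvings on $F_i=f+\frac{\lambda_i}2\norm{\cdot-y}^2$. If $i<q$, then replace $\delta$ by $3\delta+\lambda_i\norm{x-y}^2$.
\item[(b)] Put $\Phi_0=F_q$. For $i=1,\dots,q$, let $\xi_{i-1}$ be the current $x$ and perform $3$ halvings on $\Phi_i=\Phi_{i-1}+2^{i-2}\lambda\norm{\cdot-\xi_{i-1}}^2$.
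\end{itemize}
The output is the final $x$, denoted by $\xi_q$. Part (b) is recursive, or accumulative, regularization~\cite{az18,loz23}. It turns a small error in cost into a small gradient.

\paragraph{Outer loop.} We use the accelerated proximal scheme of Monteiro and Svaiter~\cite{ms13}. As in~\cite{kg22}, the proximal parameter is chosen in advance and only the total inner cost is bounded. Put
\[
A=LR^2/\epsilon,\qquad B=\gamma R^3/\epsilon.
\]
We may assume $A\ge1$, since otherwise $x(0)$ already has error below $\epsilon$. If $B\le A^{7/4}$, let $N=1+\lfloor B^{1/2}A^{-3/8}\rfloor$, and choose the integer $q$ such that $\lambda=2^{-q}L$ lies in $[\epsilon N^2/(4R^2),\epsilon N^2/(2R^2))$. Since $N\le2\sqrt A$, we have $q\ge0$. Starting from $x_0=u_0=x(0)$, compute for $k=1,\dots,N$
\begin{align}
y_k=\frac{(k-1)x_{k-1}+2u_{k-1}}{k+1},\qquad x_k=\mathrm{Prox}(y_k,\lambda),\qquad u_k=u_{k-1}-\frac{k}{2\lambda}\nabla f(x_k). \label{eqn:outer}
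\end{align}
If $B>A^{7/4}$, run~\eqref{eqn:outer} with $\lambda=2L$, $N=\lceil2\sqrt A\rceil$, and $x_k=y_k-\nabla f(y_k)/\lambda$ in place of Prox. In both cases AIPG returns $x_N$.

\subsection{Convergence guarantee}
\label{sub:conv}

\begin{assumption}\label{as:1}
The cost $f$ has a minimum point $x^*$ with $\norm{x(0)-x^*}\le R$.
\end{assumption}
\begin{assumption}\label{as:2}
Each $f^i$ is twice continuously differentiable, and $0\preceq\nabla^2f(x)\preceq LI$ for all $x\in\R^d$.
\end{assumption}
\begin{assumption}\label{as:3}
For all $x,y\in\R^d$, $\norm{\nabla^2f(x)-\nabla^2f(y)}\le\gamma\norm{x-y}$.
\end{assumption}
These are the smoothness conditions used in~\cite{cgc21}, with the domain taken to be $\R^d$ because our results are global. The local costs need not be convex.

\textbf{Notation:} Norms are Euclidean or spectral, and $f^*=f(x^*)$. The constants in $O(\cdot)$ are absolute.

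Three lemmas describe the inner routines. They are proved in Appendices~\ref{prf:cheb}--\ref{prf:prox}, and the first is classical.

\begin{lemma}\label{lem:cheb}
In~\eqref{eqn:cheb}, $K_k$ is a polynomial in $S$. With $X=w(I-\alpha S)$,
\[
I-SK_k=C_k(X)/c_k,\qquad\norm{I-SK_k}\le1/c_k\le2\exp(-2k\sqrt{a/b}).
\]
\end{lemma}

\begin{lemma}\label{lem:halve}
Let Assumptions~\ref{as:2} and~\ref{as:3} hold, let $F$ have modulus $\lambda$, and let $F(x)-\min F\le\delta$. Then $x'=\mathrm{Halve}(F,x,\delta)$ satisfies $F(x')-\min F\le\delta/2$, and is computed in $O\big((L/\lambda)^{1/4}+(\gamma^2\delta/\lambda^3)^{1/6}\big)$ iterations.
\end{lemma}

\begin{lemma}\label{lem:prox}
Let Assumptions~\ref{as:2} and~\ref{as:3} hold. Then $x=\mathrm{Prox}(y,\lambda)$ satisfies
\begin{align}
\norm{\nabla f(x)+\lambda(x-y)}\le\tfrac\lambda2\norm{x-y}, \label{eqn:ms}
\end{align}
and is computed in $O\big((L/\lambda)^{1/4}+(\gamma\norm{x-y}/\lambda)^{1/3}\big)$ iterations.
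\end{lemma}

Our main result follows. Its proof is in Appendix~\ref{prf:conv}. The count includes every iteration spent on pre-conditioners.

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{as:1}--\ref{as:3} hold and $0<\epsilon\le LR^2$. Then AIPG returns a point $x$ with $f(x)-f^*\le\epsilon$ after
\begin{align}
O\left(\min\left\{\Big(\frac{LR^2}\epsilon\Big)^{1/2},\ \Big(\frac{LR^2}\epsilon\Big)^{1/4}+\Big(\frac{LR^2}\epsilon\Big)^{1/16}\Big(\frac{\gamma R^3}\epsilon\Big)^{1/4}\right\}\right) \label{eqn:count}
\end{align}
iterations. Consequently, for every $T\ge1$, it attains error $O(\E(T))$ within $T$ iterations.
\end{theorem}

For fixed $L,\gamma,R$ the count is $O(\epsilon^{-5/16})$. This is of smaller order than the bound $O(\epsilon^{-1/3})$ for the accelerated cubic Newton method~\cite{nes08}, even when each of its cubic subproblems is counted as a single iteration.

\paragraph{The case of a non-singular Hessian:} The next two assumptions correspond to the two theorems of~\cite{cgc21}. The server now also knows $\mu$, and we take $\gamma>0$.

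\begin{assumption}\label{as:4}
$\nabla^2f(x^*)\succeq\mu I$ for some $\mu>0$.
\end{assumption}
\begin{assumption}\label{as:5}
$\nabla^2f(x)\succeq\mu I$ for all $x\in\R^d$.
\end{assumption}

Put $\kappa=L/\mu$, $Q=\gamma R/\mu$ and $\bar r=\min\{R,\mu/(4\gamma)\}$. \emph{Restarted AIPG} has two phases.
\begin{itemize}
\item \emph{Phase 1:} For $r=R,R/2,\dots$, as long as $r>\mu/(4\gamma)$, run AIPG from the current estimate with radius $r$ and tolerance $\mu^2r/(48\gamma)$. Under Assumption~\ref{as:5}, use the tolerance $\mu r^2/8$ instead.
\item \emph{Phase 2:} Take inexact Newton steps~\cite{des82}, indexed by $k=0,1,\dots$. At the current estimate $x$, put $n=\lceil\kappa^{1/4}2^{(k+1)/2}\rceil$. Compute $K=K_n$ from~\eqref{eqn:cheb} for $S=\nabla^2f(x)$ and the interval $[\mu/2,L]$, and obtain $S'=SK$ from the agents. Let $K'$ be the $n$-th matrix of~\eqref{eqn:cheb} for $S'$ and the interval $[1-1/c_n,1+1/c_n]$. The next estimate is $x-KK'\nabla f(x)$.
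\end{itemize}
The matrix $K'$ is never formed. Applying~\eqref{eqn:cheb} to the vector $\nabla f(x)$ takes one matrix-vector product per step, so a Newton step takes $O(n)$ iterations.

\begin{theorem}\label{thm:super}
Let Assumptions~\ref{as:1}--\ref{as:4} hold. For an absolute constant $c>0$, restarted AIPG satisfies
\begin{align}
\norm{x(t)-x^*}\le2\bar r\exp\big(-c(t-t_0)^2/\sqrt\kappa\big)\qquad\text{for all }t\ge t_0, \label{eqn:super}
\end{align}
where $t_0=O\big((\kappa Q)^{1/4}+\kappa^{1/16}Q^{9/16}\big)$. Under Assumption~\ref{as:5}, $t_0=O\big(\kappa^{1/4}\log(2+Q)+\kappa^{1/16}Q^{1/4}\big)$. Newton step $k$ multiplies the distance to $x^*$ by at most $2^{-2^k}$.
\end{theorem}

The proof is in Appendix~\ref{prf:super}. For the initial estimates covered by~\cite{cgc21} we can take $Q\le1$. Reaching distance $\epsilon R$, for $\epsilon\le1/2$, then takes $O(\kappa^{1/4}\sqrt{\log(1/\epsilon)})$ iterations. When $L$ is of the order of $\norm{\nabla^2f(x^*)}$, the main theorem of~\cite{cgc21} gives at best the order $\kappa\log(1/\epsilon)$ for large $\kappa$.

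\section{Optimality of the convergence rate}
\label{sec:lower}

The IPG-type methods include gradient-descent, the heavy-ball method, Nesterov's method and Adam. They also include~\eqref{eqn:ipg} with any parameter schedule, and BFGS in inverse form with $\nu=2$, provided the initial matrix is diagonal. Since the scalar coefficients are arbitrary, exact line searches are free.

\begin{theorem}\label{thm:lower}
For every $\nu\ge1$ there is $c_\nu>0$ with the following property. For all $L,R>0$, $\gamma\ge0$ and integers $T\ge1$, there are a dimension $d$ and costs satisfying Assumptions~\ref{as:1}--\ref{as:3} with $x(0)=0$, such that every IPG-type method has
\[
f(x(T))-f^*\ge c_\nu\,\E(T).
\]
\end{theorem}

The proof is in Appendix~\ref{prf:lower}. Theorems~\ref{thm:conv} and~\ref{thm:lower} show that the best worst-case error of an IPG-type method is of order exactly $\E(T)$. The lower bound depends on the restriction on the server's operations. Sending $K=I$ reveals the Hessian, so a server with unlimited arithmetic could attain $O(1/T^{7/2})$.

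\section{Summary}

The local linear guarantee for IPG can be replaced, at the same order of cost per iteration, by the global rate $O(1/T^{16/5})$ for smooth convex costs. No IPG-type method improves on~\eqref{eqn:rate} by more than a constant factor. With a non-singular Hessian at the solution, the convergence is globally superlinear at an explicit rate. The analysis assumes exact arithmetic, exact derivatives and known problem constants. The numerical constants were chosen to keep the proofs short and are far too large for direct use, and we report no experiments.

\appendix
\section{Supplemental material}

\subsection{Proof of Lemma~\ref{lem:cheb}}
\label{prf:cheb}

By induction, $K_k$ is a polynomial in $S$. Put $Y_k=c_k(I-SK_k)$, so that $Y_0=I$ and $Y_1=X$. Since $1-\omega_k=-c_{k-1}/c_{k+1}$, recursion~\eqref{eqn:cheb} gives $Y_{k+1}=2XY_k-Y_{k-1}$. Hence $Y_k=C_k(X)$. The spectrum of $X$ lies in $[-1,1]$, so $\norm{Y_k}\le1$. Finally, with $s=\sqrt{a/b}$,
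\[
2c_k\ge\big(w+\sqrt{w^2-1}\big)^k=\Big(\frac{1+s}{1-s}\Big)^k\ge e^{2ks}.
\]

\subsection{Proof of Lemma~\ref{lem:halve}}
\label{prf:halve}

Part (b) of Halve uses $\sum_j5n/2^j\le10n$ gradients. Each product with $K$ follows at least one new gradient, so part (b) takes $O(D)$ iterations. Since $L/\beta\le\beta/\lambda$ and $\beta\ge\lambda$, part (a) also takes $O(D)$ iterations. This is the stated count. We prove the error bound in four steps.

\paragraph{Step 1:} We normalize the problem. Lemma~\ref{lem:cheb} gives $\norm{I-SK_k}\le1/2$ in part (a), so $\frac13S^{-1}\preceq K\preceq S^{-1}\preceq I/\beta$. Define the convex function
\[
G(z)=\big(F(x+\sqrt\delta K^{1/2}z)-\min F\big)/\delta .
\]
Then $G\ge0$, $G(0)\le1$ and $\nabla^2G(0)\preceq I$. Moreover, $\nabla^2G$ is $1$-Lipschitz, because $\gamma\sqrt\delta\beta^{-3/2}\le1$.

Let $x+e$ minimize $F$, so that $\norm e^2\le2\delta/\lambda$. Put $\varphi(s)=F(x+se)$ and $h=\sqrt{\lambda/(2\beta)}<1$. Since $\varphi'(1)=0$ and $\varphi''\ge0$,
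\[
\delta\ge\int_0^1s\varphi''(s)\,ds\ge\int_0^hs\big(\varphi''(0)-\gamma s\norm e^3\big)ds=\frac{h^2}2\varphi''(0)-\frac{\gamma h^3}3\norm e^3 .
\]
As $\gamma h\norm e\le\gamma\sqrt{\delta/\beta}\le\beta$, we get $\varphi''(0)\le4\delta\beta/\lambda+\frac23\beta\norm e^2$. The minimum point $u$ of $G$ therefore satisfies
\[
\norm u^2=e^\top K^{-1}e/\delta\le3\big(\varphi''(0)+\beta\norm e^2\big)/\delta\le22\beta/\lambda\le D^2 .
\]
In the new coordinates, part (b) is the same recursion with $G$, $0$ and $I$ in place of $F$, $x$ and $K$. We use these coordinates from now on.

\paragraph{Step 2:} We bound the curvature along a ray. Let $z=(1-s)z'$ with $0<s<1$, and let $E\ge\max\{1,G(z')\}$. For a unit vector $e$ and $h>0$, convexity gives
\[
G(z+she)+G(z-she)\le s\big(G(he)+G(-he)\big)+2(1-s)G(z').
\]
By Taylor's theorem, the left side is at least $s^2h^2e^\top\nabla^2G(z)e-s^3h^3/3$, and the right side is at most $2E+sh^2+sh^3/3$. Taking $h=(6E/s)^{1/3}$ yields
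\begin{align}
\norm{\nabla^2G(z)}\le\big(1+(6E/s)^{1/3}\big)/s. \label{eqn:ray}
\end{align}

Now put $W_k^j=2^{-j}n+k$, $z_k^j=\sigma_k/W_k^j$ and $k_j=2^j\lfloor k/2^j\rfloor$, and define
\[
\Psi_k=\sum_{j=0}^J2^{-16j}\,W^j_{k_j}\,G(z^j_{k_j})+\frac n{2D^2}\norm{v_k-u}^2 .
\]
\begin{claim}
$\Psi_k\le3n$ for $0\le k\le5n$.
\end{claim}
The output of Halve is $z^0_{5n}$, and $6nG(z_{5n}^0)\le\Psi_{5n}$, so the claim implies the lemma. We prove it by induction. First, $\Psi_0\le n\sum_j2^{-17j}+n/2\le2n$. Suppose that the claim holds up to some $k<5n$.

\paragraph{Step 3:} We bound the derivatives of $G$ near the points visited so far. For $i\le k$, the induction hypothesis gives
\begin{align}
\norm{v_i-u}\le3D,\qquad\text{and}\qquad G(z_i^j)\le3\cdot2^{17j}\ \text{ if }2^j\mid i. \label{eqn:hyp}
\end{align}
Thus $\norm{v_i}\le4D$ and $\norm{z_i^j}\le4D$. For any vectors $\zeta_1,\dots,\zeta_{2^j}$ of norm at most $5D$, it follows that
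\begin{align}
\norm{\frac{\sigma_i+\sum_l\zeta_l}{W^j_{i+2^j}}-z_i^j}=\frac{\norm{\sum_l(\zeta_l-z_i^j)}}{W^j_{i+2^j}}\le\frac{9D\,2^j}{2^{-j}n}\le4^j. \label{eqn:move}
\end{align}

Let $M_j=2^{7j+13}$, and let $i\le k$ be divisible by $2^j$. We show that $\norm{\nabla^2G(z_i^j)}\le M_j$. For $j=J$ this norm is at most $1+4D\le2^J$. For $j<J$, let $i'\in\{i,i-2^j\}$ be divisible by $2^{j+1}$. Then $z_{i'}^j=(1-s)z_{i'}^{j+1}$ with $s=2^{-j-1}n/W_{i'}^j\ge2^{-j-4}$. By~\eqref{eqn:hyp} we may apply~\eqref{eqn:ray} with $E=3\cdot2^{17j+17}$, and then $(6E/s)^{1/3}\le500\cdot2^{6j}$. Also, $\norm{z_i^j-z_{i'}^j}\le4^j$ by~\eqref{eqn:move}. Hence
\[
\norm{\nabla^2G(z_i^j)}\le2^{j+4}(1+500\cdot2^{6j})+4^j\le M_j .
\]

On the closed ball $\mathcal B_i^j$ with center $z_i^j$ and radius $M_j$, we therefore have $\nabla^2G\preceq2M_jI$. By~\eqref{eqn:hyp}, $G(z_i^j)\le M_j^3$. A step of length $M_j$ against the gradient gives $0\le M_j^3-M_j\norm{\nabla G(z_i^j)}+M_j^3$. So $\norm{\nabla G}$ is at most $2M_j^2$ at the center and at most $4M_j^2$ on $\mathcal B_i^j$.

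By~\eqref{eqn:move}, the point at which $g^j$ is refreshed at time $i$ lies in $\mathcal B_i^j$. The gradients used to compute $v_{k+1}$ thus satisfy
\begin{align}
\sum_j2^{-15j}\norm{g^j}\le\sum_j2^{28-j}\le2^{29}. \label{eqn:grad}
\end{align}
In particular $\norm{v_{k+1}-v_k}\le2^{29}D^2/n\le D$. This gives $\norm{v_{k+1}-u}\le4D$ and $\norm{v_{k+1}}\le5D$.

\paragraph{Step 4:} We bound $\Psi_{k+1}$. Fix $j$, put $b=2^j$, and consider a block of indices $l=i+1,\dots,i+b$ with $b\mid i$ and $i+b\le k+1$. Write $W'=W^j_{i+b}$. All these $v_l$ are computed with the same $g^j=\nabla G(y)$, where $y=(\sigma_i+bv_i)/W'$. By~\eqref{eqn:move}, both $y$ and $z^j_{i+b}$ lie in $\mathcal B_i^j$. Let $P(z)=G(y)+\ip{g^j}{z-y}$. Then $P\le G$, so $P(u)\le0$, and
\begin{align*}
W'G(z^j_{i+b})&\le W'P(z^j_{i+b})+M_jW'\norm{z^j_{i+b}-y}^2\\
&=W_i^jP(z_i^j)+\sum_lP(v_l)+\frac{M_j}{W'}\Big\|\sum_l(v_l-v_i)\Big\|^2\\
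&\le W_i^jG(z_i^j)+\sum_l\ip{g^j}{v_l-u}+\frac{16^jM_j}n\sum_l\norm{v_l-v_{l-1}}^2 .
\end{align*}
The last line uses $\|\sum_l(v_l-v_i)\|^2\le b^3\sum_l\norm{v_l-v_{l-1}}^2$ and $W'\ge2^{-j}n$.

Multiply by $2^{-16j}$, and sum over all $j$ and all blocks completed by time $k+1$. With $\Sigma=\sum_{l=1}^{k+1}\norm{v_l-v_{l-1}}^2$, the squared terms contribute at most $2^{14}\Sigma/n$. Each $j$ has at most one unfinished block, with fewer than $2^j$ indices. By~\eqref{eqn:grad}, the weighted inner products belonging to the unfinished blocks have total absolute value at most $2^{29}\cdot4D\le n$. When these are included, \eqref{eqn:v} shows that the inner products sum to
\[
\frac n{D^2}\sum_{l=1}^{k+1}\ip{v_{l-1}-v_l}{v_l-u}=\frac n{2D^2}\big(\norm u^2-\norm{v_{k+1}-u}^2-\Sigma\big).
\]
Therefore
\[
\Psi_{k+1}\le\Psi_0+n+\Big(\frac{2^{14}}n-\frac n{2D^2}\Big)\Sigma\le3n .
\]
This proves the claim and the lemma.

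\subsection{Proof of Lemma~\ref{lem:prox}}
\label{prf:prox}

Assume $\nabla f(y)\neq0$, as the other case is trivial. Let $p_i$ minimize $F_i$, and put $r_i=\norm{p_i-y}$ and $r=r_q$. Adding $F_i(p_i)\le F_i(p_q)$ to $F_q(p_q)\le F_q(p_i)$ shows that $r_i\le r$. We call $\delta$ \emph{valid} for $F$ if $F(x)-\min F\le\delta$ at the current $x$. By Lemma~\ref{lem:halve}, halvings preserve validity.

\paragraph{Step 1:} We show that stage $i$ of part (a) begins with a valid $\delta\le6\lambda_ir^2$, and so ends with a valid $\delta\le2^{-10}\lambda_ir^2$. For $i=0$ this holds because $LI\preceq\nabla^2F_0\preceq2LI$ and $\nabla F_0(y)=\nabla f(y)$. Now consider $(x,\delta)$ after the halvings of stage $i<q$. For every $z$,
\[
F_{i+1}(z)\ge\min F_i+\frac{\lambda_i}2\norm{z-p_i}^2-\frac{\lambda_i}4\norm{z-y}^2\ge\min F_i-\frac{\lambda_i}2r_i^2 .
\]
Since $F_{i+1}\le F_i$ and $\lambda_i\norm{x-p_i}^2\le2\delta$, we obtain
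\[
F_{i+1}(x)-\min F_{i+1}\le\delta+\frac{\lambda_i}2r_i^2\le3\delta+\lambda_i\norm{x-y}^2\le7\delta+2\lambda_ir^2\le6\lambda_{i+1}r^2 .
\]
This completes the induction.

\paragraph{Step 2:} We bound the final gradient. Let $\bar\delta\le2^{-10}\lambda r^2$ be the value of $\delta$ after part (a). The function $\Phi_i$ has modulus $2^i\lambda$. It dominates $\Phi_{i-1}$ and agrees with it at $\xi_{i-1}$, so $\delta$ stays valid throughout part (b). Both $\xi_{i-1}$ and $\xi_i$ have error at most $8^{1-i}\bar\delta$ for $\Phi_i$. By strong convexity, $\norm{\xi_i-\xi_{i-1}}\le2\cdot4^{1-i}(\bar\delta/\lambda)^{1/2}$, and hence $\norm{\xi_q-\xi_{i-1}}\le\frac83\,4^{1-i}(\bar\delta/\lambda)^{1/2}$. As $\nabla^2\Phi_q\preceq2LI$, we also have $\norm{\nabla\Phi_q(\xi_q)}^2\le4L\,8^{-q}\bar\delta\le4\lambda\bar\delta$. Thus
\[
\norm{\nabla\Phi_0(\xi_q)}\le\norm{\nabla\Phi_q(\xi_q)}+\sum_{i=1}^q2^{i-1}\lambda\norm{\xi_q-\xi_{i-1}}\le8(\lambda\bar\delta)^{1/2}\le\lambda r/4 .
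\]
It follows that $\norm{\xi_q-p_q}\le r/4$, so $\norm{\xi_q-y}\ge3r/4$. This gives~\eqref{eqn:ms}.

\paragraph{Step 3:} We count the iterations. Each modulus $\lambda'\in\{\lambda,2\lambda,\dots,L\}$ occurs in at most $16$ halvings, always with $\delta\le6\lambda'r^2$. By Lemma~\ref{lem:halve}, each of these takes $O\big((L/\lambda')^{1/4}+(\gamma r/\lambda')^{1/3}\big)$ iterations. Summing the two geometric series and using $r\le\frac43\norm{\xi_q-y}$ proves the lemma.

\subsection{Proof of Theorem~\ref{thm:conv}}
\label{prf:conv}

\paragraph{Step 1:} We bound the error, following~\cite{ms13}. Every pair $(x_k,y_k)$ satisfies~\eqref{eqn:ms}. This follows from Lemma~\ref{lem:prox} if $B\le A^{7/4}$, and from $\norm{\nabla f(x_k)-\nabla f(y_k)}\le L\norm{x_k-y_k}$ otherwise. Put $a_k=k/2$, $W_k=k(k+1)/4\ge a_k^2$, $g=\nabla f(x_k)$ and $r_k=\norm{x_k-y_k}$. Then $W_k=W_{k-1}+a_k$ and $W_ky_k=W_{k-1}x_{k-1}+a_ku_{k-1}$. By convexity,
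\[
W_k(f(x_k)-f^*)-W_{k-1}(f(x_{k-1})-f^*)\le W_k\ip g{x_k-y_k}+a_k\ip g{u_{k-1}-x^*}.
\]
So $V_k=W_k(f(x_k)-f^*)+\frac\lambda2\norm{u_k-x^*}^2$ satisfies
\[
V_k-V_{k-1}\le W_k\Big(\ip g{x_k-y_k}+\frac{\norm g^2}{2\lambda}\Big)=\frac{W_k}{2\lambda}\big(\norm{g+\lambda(x_k-y_k)}^2-\lambda^2r_k^2\big)\le-\frac38\lambda W_kr_k^2 .
\]
Since $V_0\le\lambda R^2/2$, we conclude that
\[
f(x_N)-f^*\le\frac{2\lambda R^2}{N^2}\le\epsilon,\qquad\sum_{k=1}^Nk^2r_k^2\le6R^2 .
\]

\paragraph{Step 2:} We count the iterations. If $B>A^{7/4}$, the count is $O(\sqrt A)$, and $\sqrt A$ is the minimum in~\eqref{eqn:count}. Let $B\le A^{7/4}$. By H\"older's inequality,
\[
\sum_{k=1}^Nr_k^{1/3}\le\Big(\sum_{k=1}^Nk^2r_k^2\Big)^{1/6}\Big(\sum_{k=1}^Nk^{-2/5}\Big)^{5/6}=O(R^{1/3}N^{1/2}).
\]
We have $L/\lambda\le4A/N^2$ and $\gamma R/\lambda\le4B/N^2$. By Lemma~\ref{lem:prox}, the total count is
\[
O\big(N(L/\lambda)^{1/4}+N^{1/2}(\gamma R/\lambda)^{1/3}\big)=O\big(N^{1/2}A^{1/4}+N^{-1/6}B^{1/3}\big).
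\]
As $B^{1/2}A^{-3/8}\le N\le1+B^{1/2}A^{-3/8}$, this is $O(A^{1/4}+A^{1/16}B^{1/4})$. In the present case $A^{1/4}+A^{1/16}B^{1/4}\le2\sqrt A$, so~\eqref{eqn:count} follows.

Finally, let $\epsilon=C\E(T)$ with $C\ge1$. Since $A^{1/16}B^{1/4}=(L\gamma^4R^{14}/\epsilon^5)^{1/16}$, the minimum in~\eqref{eqn:count} is at most $2T/C^{1/4}$. For a large absolute constant $C$, at most $T$ iterations are used.

\subsection{Proof of Theorem~\ref{thm:super}}
\label{prf:super}

\paragraph{Step 1:} We bound the length $t_0$ of Phase 1. Let $s=\norm{x-x^*}$. For $s\le\mu/\gamma$, Taylor's theorem gives $f(x)-f^*\ge\mu s^2/2-\gamma s^3/6\ge\mu s^2/3$. Convexity along rays from $x^*$ extends this to
\[
f(x)-f^*\ge\tfrac\mu3\,s\min\{s,\mu/\gamma\}\qquad\text{for all }x .
\]
If $r>\mu/(4\gamma)$, an error of at most $\mu^2r/(48\gamma)$ therefore forces $s\le r/2$. So each run of Phase 1 halves the distance bound, and the phase ends within distance $\bar r$ of $x^*$.

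With $\theta=\gamma r/\mu$, the run with radius $r$ has $A=48\kappa\theta$ and $B=48\theta^2$. By Theorem~\ref{thm:conv}, it takes $O((\kappa\theta)^{1/4}+\kappa^{1/16}\theta^{9/16})$ iterations. Under Assumption~\ref{as:5}, the tolerance $\mu r^2/8$ also forces $s\le r/2$. Then $A=8\kappa$ and $B=8\theta$, and the run takes $O(\kappa^{1/4}+\kappa^{1/16}\theta^{1/4})$ iterations. Summing over the values $\theta=Q,Q/2,\dots$ that exceed $1/4$ gives both bounds on $t_0$.

\paragraph{Step 2:} We analyze Phase 2. Let $z_k=x-x^*$ before Newton step $k$. We show by induction that $\norm{z_k}\le2\bar r\,2^{-2^k}$, which holds for $k=0$. Given this bound, $S=\nabla^2f(x)$ has spectrum in $[\mu/2,L]$. The exact Newton step $p=-S^{-1}\nabla f(x)$ satisfies $\norm{z_k+p}\le\frac\gamma\mu\norm{z_k}^2\le\frac122^{-2^k}\norm{z_k}$, and so $\norm p\le2\norm{z_k}$.

By Lemma~\ref{lem:cheb}, $S'=I-C_n(X)/c_n$. When that lemma is applied to $S'$, the roles of $w$ and $X$ are played by $c_n$ and $C_n(X)$. The classical identity $C_n\circ C_n=C_{n^2}$ then shows that $\Pi=I-SKK'$ equals $C_{n^2}(X)/c_{n^2}$. Hence
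\[
\norm\Pi\le2\exp\big(-\sqrt2\,n^2/\sqrt\kappa\big)\le2\cdot16^{-2^k}\le\tfrac142^{-2^k}.
\]
As $\Pi$ commutes with $S$, we have $z_{k+1}=z_k+p-\Pi p$. Thus $\norm{z_{k+1}}\le2^{-2^k}\norm{z_k}$, which completes the induction.

Newton steps $0,\dots,k$ take $O(\kappa^{1/4}2^{k/2})$ iterations in total. If exactly $k$ steps are complete at time $t\ge t_0$, then $(t-t_0)^2=O(2^k\sqrt\kappa)$ and $x(t)-x^*=z_k$. This proves~\eqref{eqn:super}.

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{prf:lower}

We take $f^i=f/m$, and assume without loss of generality that the server never discards a stored object.

\paragraph{Step 1:} We track supports. Let $\V(a)$ be the set of vectors supported on the first $a$ coordinates. Let $\M(a,w)$ be the set of matrices $K$ for which $K_{pq}\ne0$ implies $\max\{p,q\}\le a$ or $|p-q|\le w$. The server is \emph{in state $(a,w)$} if all stored vectors lie in $\V(a)$ and all stored matrices lie in $\M(a,w)$. It starts in state $(0,0)$. Linear combinations, transposes, outer products and entrywise rescalings preserve the state.

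Both costs constructed below satisfy
\begin{align}
x\in\V(a)\quad\Longrightarrow\quad\nabla f(x)\in\V(a+1)\ \text{ and }\ \nabla^2f(x)\in\M(a+1,1). \label{eqn:chain}
\end{align}
If $H\in\M(a+1,1)$, $K\in\M(a,w)$ and $H_{pr}K_{rq}\ne0$, then either $|p-q|\le w+1$ or $\max\{p,q\}\le a+w+1$. So the agents' replies lead to state $(a+w+1,w+1)$. Each subsequent matrix-vector product adds at most $w+1$ to the first component. One iteration therefore takes
\begin{align}
(a,w)\quad\text{to}\quad\big(a+(\nu+1)(w+1),\,w+1\big). \label{eqn:state}
\end{align}

Define $\ell_*=(LT^{3/2}/(\gamma R))^{2/5}$, with $\ell_*=\infty$ if $\gamma=0$. Then
\begin{align}
\E(T)=\frac{LR^2}{T^2}\min\{1,\,T^{-2}+\ell_*^{-2}\}. \label{eqn:rate2}
\end{align}

\paragraph{Step 2:} Suppose that $\ell_*\ge T$, so that $\E(T)\le2LR^2/T^4$. We use Nesterov's quadratic chain~\cite{nes18}. Put $a=(\nu+1)T^2$, $d=2a$, $\zeta=R/d^{3/2}$, and $z_p=x_p-x_{p+1}$ with $x_{d+1}=0$. Let $f(x)=\frac L8\sum_{p=1}^d(z_p-\zeta)^2$. Its Hessian is constant, tridiagonal and at most $LI$. Its linear term is a multiple of $x_1$, so~\eqref{eqn:chain} holds. Also $f^*=0$ and $\norm{x^*}\le d^{3/2}\zeta=R$. By~\eqref{eqn:state}, $x(T)\in\V(a)$. Hence $f(x(T))\ge aL\zeta^2/8=LR^2/(64a^2)$, which proves this case.

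\paragraph{Step 3:} From now on $\ell_*<T$. We construct the cost. Put
\[
\ell=1+\lceil\ell_*\rceil,\quad N=(2\nu+3)\lceil T/\ell\rceil,\quad d=2N\ell^2,\quad\rho=\frac R{10N^{3/2}\ell},\quad g=\min\Big\{\frac\gamma{12},\frac L{8\ell^2\rho}\Big\}.
\]
Then $2\le\ell\le2T$. Split the coordinates into consecutive \emph{segments} of length $\ell$, and group the segments into $2N$ consecutive \emph{blocks} of $\ell$ segments each. Let $u_p=x_p$ if $p$ is the first or last index of its segment, and $u_p=\sqrt\ell\,x_p$ otherwise. Put $z_p=u_p-u_{p+1}$ with $u_{d+1}=0$. The map $x\mapsto z$ is a linear bijection, and $\sum_pz_p=x_1$.

Call $p$ \emph{soft} if $\ell\mid p$, and \emph{stiff} otherwise. Stiff differences lie within a segment, and soft differences join a segment to the next. Let $z^{(b)}\in\R^\ell$ collect the soft $z_p$ with $p$ in block $b$. Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(r)=2g\min\{r,\rho\}$ for $r\ge0$, and let
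\begin{align}
f(x)=\frac L{16\ell}\sum_{p\text{ stiff}}z_p^2+\sum_{b=1}^{2N}\chi\big(\|z^{(b)}\|\big)-\frac{g\rho^2}{\sqrt\ell}\,x_1 . \label{eqn:hard}
\end{align}

\paragraph{Step 4:} We verify the assumptions. Let $\psi(z)=\chi(\norm z)$. For $r=\norm z>0$ and $P=zz^\top/r^2$,
\begin{align}
\nabla^2\psi(z)=\chi''(r)P+\frac{\chi'(r)}r(I-P),\qquad\text{and}\qquad\nabla^2\psi(0)=0. \label{eqn:psi}
\end{align}
Since $\chi'(r)/r=\int_0^1\chi''(sr)\,ds$, both coefficients lie in $[0,2g\min\{r,\rho\}]$ and are $2g$-Lipschitz in $r$. If $P'$ is the projector belonging to $z'\neq0$, then $\norm{P-P'}$ is the sine of the angle between $z$ and $z'$, which is at most $\norm{z-z'}/r$. Changing first the projector and then the coefficients in~\eqref{eqn:psi} shows that $\nabla^2\psi$ is $4g$-Lipschitz.

The soft differences involve disjoint pairs of unscaled coordinates, so the map from $x$ to them has norm at most $\sqrt2$. The map from $x$ to the stiff differences has norm at most $2\sqrt\ell$. Therefore $\nabla^2f$ is Lipschitz with constant $2^{3/2}\cdot4g\le\gamma$, and $0\preceq\nabla^2f\preceq(L/2+4g\rho)I\preceq LI$.

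After substituting $x_1=\sum_pz_p$, the cost separates over the stiff $z_p$ and the vectors $z^{(b)}$. At the minimum point, each soft $z_p$ equals $\rho/\sqrt\ell$, and each stiff $z_p$ equals $8\sqrt\ell g\rho^2/L\le\rho\ell^{-3/2}$. Each of the $2N\ell$ segments thus contributes at most $2\rho/\sqrt\ell$ to $\sum_pz_p$, so $0\le u_p\le4N\sqrt\ell\rho$. By the scaling of the interior coordinates,
\[
\norm{x^*}^2\le2N\ell\Big(2+\frac{\ell-2}\ell\Big)16N^2\ell\rho^2\le96N^3\ell^2\rho^2\le R^2 .
\]

If $x\in\V(a)$, then $z_p=0$ for all $p>a$, so $\nabla f(x)\in\V(a+1)$. By~\eqref{eqn:psi}, $\nabla^2f(x)$ is a tridiagonal matrix plus rank-one terms formed from vectors in $\V(a+1)$. Hence~\eqref{eqn:chain} holds.

\paragraph{Step 5:} We show that the pre-conditioner cannot run ahead of the estimate. Suppose that at some time all stored vectors lie in $\V(b\ell^2)$, where $0\le b\le N$. At every point queried so far, the vectors $z^{(b')}$ with $b'>b$ vanish. By~\eqref{eqn:psi}, they contribute nothing to the Hessian. All Hessians used so far are therefore block diagonal for the partition consisting of $\{1,\dots,b\ell^2+\ell\}$ and the individual later segments. The same is true of $I$ and of all outer products of stored vectors, and hence of every stored matrix.

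So the server is in state $(b\ell^2+\ell,\ell)$, however many iterations have elapsed. By~\eqref{eqn:state}, after $\ell$ further iterations all stored vectors lie in $\V(a)$ with
\[
a=b\ell^2+\ell+2(\nu+1)\ell^2\le(b+2\nu+3)\ell^2 .
\]
Starting from $b=0$ and repeating this argument $\lceil T/\ell\rceil$ times gives $x(T)\in\V(N\ell^2)$.

Thus $z^{(b)}=0$ at $x(T)$ for the last $N$ blocks. In the separated cost, each of these terms exceeds its minimum by $g\rho^3-\chi(\rho)=\frac23g\rho^3$. Since $N\le3(2\nu+3)T/\ell$, there is $c'_\nu>0$ such that
\[
f(x(T))-f^*\ge\frac23Ng\rho^3\ge c'_\nu\min\Big\{\frac{\gamma R^3\ell^{1/2}}{T^{7/2}},\ \frac{LR^2}{T^2\ell^2}\Big\}=c'_\nu\frac{LR^2}{T^2\ell^2}.
\]
The equality holds because the ratio of the two terms is $(\ell/\ell_*)^{5/2}\ge1$. Finally, $\ell\le3\max\{1,\ell_*\}$ and $\ell_*<T$, so~\eqref{eqn:rate2} gives $\E(T)\le18LR^2/(T^2\ell^2)$. This proves the theorem.

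\end{document}
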